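# Pruning a Connection of Capacity δ Can Cost Ω(1/log(1/δ)) in a Fixed Noiseless Network

Claude

*Autonomous unpublished manuscript*

**Abstract—**Information-based pruning removes connections that carry little information and relies on retraining to repair the damage. We examine this premise in an idealized model, network coding: the inputs are independent messages, the connections are noiseless, the outputs must reproduce specified inputs with vanishing average error, and retraining may choose arbitrary functions. We construct one fixed feed-forward network in which pruning a connection of capacity $\delta$ moves the capacity region by at least $c/\log(1/\delta)$, for every $\delta\le 1/2$. Hence no edge removal bound of the form $C\delta^{\alpha}$ holds, even if $C$ and $\alpha>0$ depend on the network. For infinitely many blocklengths $n$, a single bit on that connection is worth $\Omega(n/\log n)$ bits. The proof makes the network reduce a communication problem to itself, and then applies a direct-sum argument. We do not settle whether the loss tends to zero with $\delta$.

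## I. Introduction

The purpose of pruning is to shrink a network while keeping what it can do. One family of methods judges a connection by its weight. A second judges it by the information it carries. The SNACS algorithm of Ganesh, Blanchard, Corso and Sekeh [1] combines the two. It scores each connection by a weighted conditional mutual information, deletes the low-scoring connections and retrains once, with the aim of maintaining the flow of information between layers.

This raises a question that no improvement in score estimation can answer. Suppose a connection is *known* to carry at most $\delta$ bits per sample, so that all of its Shannon conditional informations are at most $\delta$. How much information flow can be lost by deleting it, if retraining is perfect?

When the task is to deliver independent inputs to prescribed outputs, this is the *edge removal problem* of network coding [4], [5]. The loss is at most $\delta$ for linear codes, for co-located inputs, and for a connection that enters an output node [5]. It is natural to hope that in general it is at most $C\delta$, or at least $C\delta^\alpha$ for some $\alpha>0$.

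We show that every such bound fails. Our contributions are as follows.

- We give one directed acyclic noiseless network, with independent messages and multicast demands, in which a connection of capacity $\delta$ is worth $\Omega(1/\log(1/\delta))$. Nothing else in the network depends on $\delta$.
- In the same network, for infinitely many $n$, one bit on that connection lets a code of blocklength $n$ exceed the pruned capacity by $\Omega(1/\log n)$. Without the bit, the same rates are decoded with probability at least $1/2-o(1)$.
- We develop a converse technique in which an optimal information cost appears on both sides of an inequality and cancels.

These are worst-case results about an idealized model. The network is very large, and we make no claim about typical trained networks.

## II. Related Works

### A. Information-Based Pruning

MINT [2] and SNACS [1] threshold estimates of conditional dependence between filters. VIBNet [3] uses an information bottleneck objective. Our lower bound concerns the pruned architecture itself, so it does not depend on the estimator or on the retraining procedure.

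### B. Edge Removal

**Noiseless networks:** Ho, Effros and Jalali [4] asked whether deleting an edge of capacity $\delta$ costs at most $\delta$ in each rate. Positive answers are known for special topologies and classes of codes [5], [6]. Langberg and Effros [7] proved an $O(\delta)$ bound for undirected networks and left the directed case open. The problem is tied to zero-error capacity [9] and to entropic outer bounds [10]. Kosut and Kliewer [8] related its variants to strong converses. They call a bound $C\delta$, with $C$ depending on the network, the *strong edge removal property*.

**Noisy networks:** Encoder cooperation over a multiple-access channel can have a superlinear benefit [11]. Under maximal error, even one bit can change capacity [12]. These examples prescribe a channel law. A noiseless network prescribes none, so a converse must also exclude codes that compute something quite different from what was intended.

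### C. Information Inequalities and Information Complexity

We borrow several ideas. Chan and Grant [13] used networks to enforce entropy profiles. Conditionally independent copies go back to Zhang and Yeung [14]. Kaced and Romashchenko [15] studied conditional inequalities that have no linear relaxation. Lemma 3 adapts the direct-sum argument for XOR of Barak, Braverman, Chen and Rao [16]. The re-randomization of table look-ups in Section III-D is Beaver's [17].

## III. Model and Component Description

### A. Notation

Logarithms are binary, and arithmetic on bits is in $\mathbb F_2$.

- A *network* is a finite directed acyclic graph with independent uniform messages, each generated at its own node. Each *sink* demands a set of messages.
- In a code of blocklength $n$, an edge of capacity $C$ carries $\lfloor Cn\rfloor$ bits. These are an arbitrary function of what its tail receives or generates.
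- One edge, the *weak edge*, has capacity $\delta$. Pruning it sets $\delta=0$.
- $\mathcal R(\delta)$ is the closure of the set of rate vectors achievable with vanishing average error. It is convex and closed under decreasing rates.
- $R-\gamma$ is obtained by subtracting $\gamma$ from every rate and truncating at zero.
- The *pruning loss* is
$$\Lambda(\delta)=\inf\{\gamma\ge0:\ R-\gamma\in\mathcal R(0)\text{ for all }R\in\mathcal R(\delta)\}.$$

### B. Main Results

**Theorem 1.** *There are a network, in which all edges except the weak edge have capacity one, and a constant $c>0$ such that*
$$\Lambda(\delta)\ge\frac{c}{\log(1/\delta)}\qquad\text{for all }0<\delta\le\tfrac12 .$$
*Moreover, there is one probability vector $\lambda$ such that, for all these $\delta$,*
$$\max_{R\in\mathcal R(\delta)}\lambda\cdot R-\max_{R\in\mathcal R(0)}\lambda\cdot R\ge\frac{c}{\log(1/\delta)}.$$

**Theorem 2.** *In the same network, for infinitely many $n$, there is a code of blocklength $n$ that sends one bit on the weak edge, has error $o(1)$, and has a rate vector $R_n$ with*
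$$R_n-c/\log n\notin\mathcal R(0).$$
*Without the weak edge, there is a code of the same rate and blocklength that succeeds with probability at least $1/2-o(1)$.*

The rest of this section builds the network. We also describe the computation it is intended to perform, although a code is free to do anything else.

### C. Sources and Main Units

Put $B=500$. A string of $\alpha n/B$ bits has *size* $\alpha$.

A *unit* is a node followed by one edge into a relay, which has an edge to each reader of the unit. We identify the unit with the string on that single edge. Each message likewise has an edge to each of its readers.

Each unit has a nominal size, its *width*. Widths and nominal message sizes are affine functions of a parameter $w\in[0,1]$. Section III-F enforces the widths without changing any capacity.

**Coordinates:** The intended code has integer parameters $S\ge2$ and $k\ge1$. Set
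$$L=k2^S,\qquad n=BSL/2,\qquad w=2/S.$$
Let $\Omega=\{0,\dots,S\}\times\{1,\dots,L\}$. Cut level $j$ into consecutive *blocks* of length $2^j$.

Let $\Omega_1$ consist of the first halves of the blocks on levels $j\ge1$, and $\Omega_2$ of their second halves. Let $\Omega_3$ be level $0$. A *plane*, meaning one bit per coordinate, has size $1$, $1$ or $w$ on these three regions.

**Sources:** Each coordinate holds a table $x\in\mathbb F_2^{64}$ with entries indexed by $\mathbb F_2^6$, an index $y\in\mathbb F_2^6$, and a payload $P=(p,q)\in\mathbb F_2^2$. Their restrictions to $\Omega_i$ are $x_i,y_i,P_i$. Every plane of every restriction is a separate message.

There is a second, independent family $x^*,y^*,P^*$ of the same shape, and one further plane $s$ on $\Omega_3$. We call all of these messages *sources* and denote their tuple by $X$. Its nominal size is $\chi=288+145w<B$.

**Intended computation:** At each coordinate, let $F$ be the sum of the look-ups $x[y]$ over the block containing that coordinate. Put
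$$Y=q+Fp.$$
On a long block $F$ is a single bit, but it decides which half of a long payload is revealed by $Y$.

Define $F^*$ and $Y^*=q^*+F^*p^*$ in the same way from the starred sources, using *starred blocks*. These are the half-blocks on levels $j\ge1$, together with $k$ consecutive blocks of length $2^S$ on level $0$. The shift
$$\sigma(j,i)=(j+1\bmod (S+1),\,i)$$
carries blocks onto starred blocks.

| Unit | Reads | Width | Intended value |
|---|---|---|---|
| $a$ | $x_1,y_1$ | $w$ | sums of $x[y]$ over the first halves of blocks |
| $Y_1$ | $x_1,y_1,x_2,y_2,P_1$ | $1$ | $Y$ on $\Omega_1$ |
| $Y_2$ | $a,x_2,y_2,P_2$ | $1$ | $Y$ on $\Omega_2$ |
| $Y_3$ | $x_3,y_3,P_3$ | $w$ | $Y$ on $\Omega_3$ |
| $Y_i^*$, $i=1,2$ | $x_i^*,y_i^*,P_i^*$ | $1$ | $Y^*$ on $\Omega_i$ |
| $Y_3^*$ | $P_3^*$ and the weak edge | $w$ | $Y^*$ on $\Omega_3$ |

The weak edge starts at a node that reads $x_3^*,y_3^*$. It is intended to carry the $k$ starred block sums on level $0$.

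We call the following tuples *problems*:
$$\mathcal P=(x,y,P,Y),\quad \mathcal P_i=(x_i,y_i,P_i,Y_i),\quad \mathcal P^*=(x^*,y^*,P^*,Y^*),\quad \mathcal P_i^*=(x_i^*,y_i^*,P_i^*,Y_i^*).$$
Problem $\mathcal P_1$ has the *side variable* $v=(x_2,y_2)$, and $\mathcal P_2$ has $v=a$. For the other problems $v$ is empty.

### D. Bridges

We install three *bridges*:
$$\mathcal P_1\to\mathcal P_1^*,\qquad \mathcal P_2\to\mathcal P_2^*,\qquad \mathcal P^*\to\mathcal P .$$
In the last one, coordinates are matched by $\sigma$.

For any bridge, write $(x,y,P,Y)$ for its first problem, $v$ for that problem's side variable, and $(x',y',P',Y')$ for its second problem. Put $\Xi=(x,y,x',y',v)$. The bridge has three units.

| Unit | Reads | Width | Intended value |
|---|---|---|---|
| $D$ | $y,y'$ | size of $y$ | $y+y'$ |
| $E$ | $x,x',D$ | size of $x$ | $E[u]=x[u]+x'[u+D]$ |
| $G$ | $P,P',y,E,v$ | size of $P$ | $(p+p',\ q+q'+(F+F')p)$ |

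Since $E[y]=x[y]+x'[y']$, the inputs $y,E,v$ determine $F+F'$ in each bridge. The intended values satisfy
$$Y+Y'=G_2+F'G_1. \tag{1}$$

The bridge also has three sinks. One reads $(D,y')$ and demands $y$. One reads $(D,E,x')$ and demands $x$. One reads $(G,P',\Xi)$ and demands $P$.

### E. Base Units

The $73$ planes of $(x_3,y_3,s,P_3)$ are the *base sources*. Let $\mathsf h$ denote entropy when these are replaced by $73$ independent uniform bits.

For every Boolean function $g$ of these bits, add a unit $[g]$ of width $w\,\mathsf h(g)$. It reads exactly the base sources on which $g$ depends, and it is intended to compute $g$ coordinatewise. If $g$ is a single variable, $[g]$ is that source itself. We identify $Y_3$ with $[\,q+x[y]p\,]$.

### F. Tests and Fillers

**Tests:** Let $A$ be a unit or source of nominal size $\alpha$, and let $\mathbf B$ be a tuple of units and sources. The *test* $(A,\mathbf B,\beta)$ adds a message $m$ of size $\alpha$ and three units:

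- $C_1$ has width $\alpha$ and reads $(A,m)$.
- $C_2$ has width $\chi-\alpha$ and reads $X$.
- $C_3$ has width $\beta$ and reads $X$.

One new sink reads $(C_1,C_2,m)$ and demands $X$. Another reads $(C_1,C_3,\mathbf B)$ and demands $m$.

For each bridge, we test each unit of $Y$ against $(Y',G,\Xi)$ and each unit of $Y'$ against $(Y,G,\Xi)$, with $\beta=0$. We also test every base unit $[g]$ against every set $\mathbf B$ of base units, with $\beta=w\,\mathsf h(g\mid\mathbf B)$.

**Fillers:** Finally, every unit of width $\alpha$ receives its own *filler* message of size $B-\alpha$. An additional sink reads that unit and demands the filler.

The graph, capacities and demands are now fixed. They do not depend on $S$, $k$ or $w$. Let $R(w)$ be the vector of nominal rates of all the messages.

## IV. Analysis

We divide the analysis into achievability, the converse, and the deduction of the theorems. Proposition 1 and the four lemmas are proved in the Appendices.

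### A. With the Weak Edge

**Proposition 1.** *For $S,k,L,n,w$ as above, there is a code of blocklength $n$ that sends $k$ bits on the weak edge. As $L\to\infty$, uniformly in $S$, its error is $o(1)$ and each message has its nominal length up to $o(L)$ bits. Also, $R(0)\in\mathcal R(0)$.*

### B. Without the Weak Edge

**Proposition 2.** *There is $c_0>0$ such that $R(w)-c_0w\notin\mathcal R(0)$ for every $w\in(0,1]$.*

Suppose $R(w)-\gamma\in\mathcal R(0)$ with $\gamma>0$, and put $\varepsilon=2B\gamma$. Fix a code for the pruned network in which every message size lies between its nominal value minus $\varepsilon$ and its nominal value. By Fano's inequality, we may assume that the entropy of each sink's demand, given its inputs, has size at most $\varepsilon$.

**Conventions:** From now on, entropies are divided by $n/B$. All entropies, independences, functional dependences and constructions are conditional on the tuple of fillers. The symbols $\approx$ and $\lesssim$ allow an additive error $C\varepsilon$, where $C$ does not depend on $w$, $n$ or the code.

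**Lemma 1 (Constraints on the code).**

*(a) $H(a)\lesssim w$.*

*(b) For each bridge, each of the following is $\approx0$:*
$$I(D;y'),\quad I(E;x'\mid D),\quad H(x\mid x',D,E),\quad I(G;P'\mid\Xi),$$
$$H(Y\mid Y',G,\Xi),\quad H(Y'\mid Y,G,\Xi).$$

*(c) Every set $\mathbf B$ of base units satisfies $H(\mathbf B)\approx w\,\mathsf h(\mathbf B)$.*

**Definition:** A *scheme* for a problem $(x,y,P,Y)$ with side variable $v$ is a triple $(W,T,U)$ of finite auxiliary random variables such that:

1. $v$ is a function of $(W,T)$;
2. $x$ is independent of $(y,T)$ given $W$;
3. $P$ is independent of $\Theta=(W,T,x,y)$;
4. $U$ is independent of $x$ given $(W,T,y,P)$.

Think of $W$ as a conversation between Alice, who holds $x$, and Bob, who holds $y$ and $T$. Afterwards Bob produces from the payload a variable $U$, which should reveal the same part of it as $Y$ does. The *error* and *cost* of the scheme are
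$$J=H(Y\mid U,\Theta)+I(U;P\mid Y,\Theta),\qquad \text{cost}=I(W;x)+K\bigl(I(W;y)+J\bigr). \tag{2}$$
Here $K$ is an absolute constant chosen in Lemma 4.

Let $\Phi$ denote the infimum of the cost over all schemes for a problem. It is finite, since we may take $W=(x,v)$, $T$ constant and $U=Y$.

**Lemma 2 (Reduction).** *For each bridge $\mathcal A\to\mathcal A'$, we have $\Phi(\mathcal A')\lesssim\Phi(\mathcal A)$.*

**Lemma 3 (Direct sum).** $\Phi(\mathcal P_1)+\Phi(\mathcal P_2)+\Phi(\mathcal P_3)\le\Phi(\mathcal P)+H(a)$.

**Lemma 4 (Cost of a look-up).** *If $K$ is a sufficiently large absolute constant, then $\Phi(\mathcal P_3)\gtrsim\frac83w$.*

*Proof of Proposition 2.* After pruning, $Y_3^*$ is a function of $P_3^*$. Taking $U=Y_3^*$ with constant $W,T$ shows that $\Phi(\mathcal P_3^*)=0$.

The three starred problems are independent. Independent schemes for them combine into a scheme for $\mathcal P^*$, and the costs add. Lemmas 2 and 3 therefore give
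$$
\Phi(\mathcal P)\lesssim\Phi(\mathcal P^*)
\le\Phi(\mathcal P_1^*)+\Phi(\mathcal P_2^*)
\lesssim\Phi(\mathcal P_1)+\Phi(\mathcal P_2)
\le\Phi(\mathcal P)+H(a)-\Phi(\mathcal P_3).
$$
Cancel $\Phi(\mathcal P)$. Lemmas 1(a) and 4 then yield $\frac83w\le w+C\varepsilon$. So $\gamma$ is at least a positive constant times $w$, and any smaller positive constant serves as $c_0$. ∎

### C. Proofs of the Theorems

*Proof of Theorem 1.* Take $S=\lceil\log(1/\delta)\rceil+1$. Then $k/n=1/(BS2^{S-1})\le\delta$. Letting $k\to\infty$ in Proposition 1 gives $R(w)\in\mathcal R(\delta)$, where
$$w=\frac2S\ge\frac{2}{3\log(1/\delta)}.$$
Proposition 2 gives $\Lambda(\delta)\ge c_0w$.

For the second statement, write $R(w)=R(0)+wd$. The set of real vectors whose positive part lies in $\mathcal R(0)$ is convex. By Proposition 2, it is disjoint from the segment
$$\{R(0)+w(d-c_0\mathbf 1):0<w\le1\}.$$
Let $\lambda\neq0$ separate the two sets, with the segment on the upper side. The first set is unbounded below in every coordinate, so $\lambda\ge0$. Normalize $\lambda$ to have sum one.

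Since $R(0)\in\mathcal R(0)$, we obtain $\max_{\mathcal R(0)}\lambda\cdot R=\lambda\cdot R(0)$ and $\lambda\cdot d\ge c_0$. Thus $\lambda\cdot R(w)$ exceeds that maximum by at least $c_0w$. Both statements hold with $c=2c_0/3$. ∎

*Proof of Theorem 2.* Take $k=1$ and $S\to\infty$ in Proposition 1. The rates are $R(w)-o(w)$, and $w\ge2/\log n$. Proposition 2 gives the first assertion.

For some value $b$, the event that the code succeeds and the weak edge carries $b$ has probability at least $1/2-o(1)$. Let $Y_3^*$ always use $b$. The resulting code succeeds on that event. ∎

## V. Conclusion

The information on a connection gives no polynomial bound on the flow lost by pruning it, even for a fixed noiseless network with unrestricted retraining. In our example the connection carries a few parities. They are cheap to send, but expensive to compute for parties that each see only part of the input.

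We have not shown that the loss stays bounded away from zero. The vanishing edge removal statement and the ordinary strong converse [7], [8] therefore remain undecided here. Any modulus of continuity valid for all networks must be at least of order $1/\log(1/\delta)$. It would also be useful to find a small network with the same behavior.

## Appendix A: Proof of Proposition 1

We use the Slepian–Wolf theorem [18] in the following form. For $L$ i.i.d. copies of a fixed finite pair $(A,A')$, a message of $LH(A\mid A')+o(L)$ bits lets a decoder who knows the $A'$-sequence recover the $A$-sequence with error $o(1)$.

The main units and bridge units send their intended values. Unit $a$ needs $\sum_{j=1}^SL/2^j<L$ bits, and $Y_3^*$ obtains its $k$ block sums from the weak edge. The three sinks of each bridge invert the displayed formulas. Each remaining base unit $[g]$ sends a source code of $L\mathsf h(g)+o(L)$ bits.

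In a test, $C_1$ is the bitwise sum of the string sent by $A$ and the message $m$, padded with zeros if necessary. There are two cases for each of $C_2$ and $C_3$.

- If $A$ is one of the $Y_i$ or $Y_i^*$, then $C_2$ contains every source except the corresponding plane $q$. That plane is recovered from $A$.
- Otherwise $A$ is a base unit. Then $C_2$ contains the non-base sources and a Slepian–Wolf description of the base sources given $A$.
- In a bridge test, $C_3$ is empty, and (1) recovers $A$ from $\mathbf B$.
- In a base test, $C_3$ is a Slepian–Wolf description of $A$ given $\mathbf B$.

Both sinks of every test can now decode. Each unit exceeds its width by at most $o(L)$ bits, so we shorten its filler by that amount and append it. There are finitely many decoding events, so the total error is $o(1)$.

For $w=0$, take $\Omega_3$ and $a$ empty. Use the same formulas with $F=F^*=0$ and with $\sigma$ the identity. This code does not use the weak edge. ∎

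## Appendix B: Proof of Lemma 1

A unit of width $\alpha$ has size at most $B$, and a filler of size at least $B-\alpha-\varepsilon$ can be decoded from it. So its entropy given the fillers is $\lesssim\alpha$. This proves (a).

Consider a test $(A,\mathbf B,\beta)$. Its first sink gives
$$\chi\lesssim H(C_1\mid m)+H(C_2),$$
so $H(C_1\mid m)\gtrsim\alpha$. Since $C_1$ is a function of $(A,m)$ and $H(A)\lesssim\alpha$, it follows that $H(A\mid C_1,m)\approx0$.

The second sink now gives
$$H(A,m\mid\mathbf B,C_3)\lesssim H(C_1)\lesssim\alpha.$$
The variables $A,\mathbf B,C_3$ are functions of $X$. The message $m$ is independent of $X$, and $H(m)\approx\alpha$. Hence $H(A\mid\mathbf B,C_3)\approx0$, and
$$H(A\mid\mathbf B)\lesssim\beta. \tag{3}$$

This proves the last two assertions in (b). The third is the demand of a bridge sink. The three bridge sinks also give
$$H(D\mid y')\gtrsim H(y),\qquad H(E\mid x',D)\gtrsim H(x),\qquad H(G\mid P',\Xi)\gtrsim H(P).$$
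Comparing these with the widths of $D,E,G$ proves the other three assertions.

For (c), the chain rule and (3) give $H(\mathbf B)\lesssim w\,\mathsf h(\mathbf B)$. For the tuple $X_0$ of base sources, they also give $H(X_0\mid\mathbf B)\lesssim w(73-\mathsf h(\mathbf B))$. Subtracting this from $H(X_0)\approx73w$ gives the matching lower bound. ∎

## Appendix C: Proofs of Lemmas 2 and 3

### A. Reduction

Take a scheme $(W,T,U)$ for $\mathcal A$. Draw $(x',y',P')$ independently of all its variables, and compute $D,E,G,Y'$ using the code. Define
$$W'=(W,D,E),\qquad T'=(T,y),\qquad U'=(U,G).$$

**Step 1 (This is a scheme).** The side variable of $\mathcal A'$ is empty. Given $W$, the tuples $(x,x')$ and $(y,y',T)$ are independent. Revealing $D$, a function of the second tuple, preserves this independence. So does then revealing $E$, a function of the first tuple and $D$. This proves condition 2, and condition 3 is immediate.

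Given $(W,T,y)$, the pair $(P,U)$ is independent of $(x,x',y',P')$. Also, $G$ is a function of $(P,P',W',T')$. This proves condition 4.

**Step 2 (Information).** By these independences,
$$
\begin{aligned}
I(W';x')&=I(E;x'\mid D)+I(W;x'\mid D,E)\\
&\le I(E;x'\mid D)+I(W;x,x'\mid D)=I(E;x'\mid D)+I(W;x),\\
I(W';y')&=I(D;y')+I(W;y'\mid D)\le I(D;y')+I(W;y).
\end{aligned}
$$
Both added terms are $\approx0$ by Lemma 1(b).

**Step 3 (Error).** Since $H(x\mid x',D,E)\approx0$, adding $x$ to the conditioning changes the new error $J'$ by $O(\varepsilon)$. So we may condition on $\Theta''=(W,T,x,y,x',y')$:
$$J'\approx H(Y'\mid U,G,\Theta'')+I(G;P'\mid Y',\Theta'')+I(U;P'\mid Y',G,\Theta'').$$
The tuple $\Theta''$ determines $\Xi$ and is independent of $(P,P')$. Thus Lemma 1(b) holds with $\Theta''$ in place of $\Xi$.

The first term is then $\lesssim H(Y\mid U,\Theta)$. The second is at most $I(G;P'\mid\Theta'')\approx0$. The third is at most
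$$H(Y\mid Y',G,\Theta'')+I(U;P,P'\mid Y,\Theta'')\approx I(U;P\mid Y,\Theta).$$
Hence $J'\lesssim J$, and Lemma 2 follows. ∎

### B. Direct Sum

Take a scheme $(W,T,U)$ for $\mathcal P$. Define
$$W_1=(W,x_2),\qquad W_2=(W,y_1,a),\qquad W_3=(W,x_1,x_2,y_1,y_2),$$
and put $T_i=(T,y)$ and $U_i=(U,P_{>i})$.

These are schemes for $\mathcal P_1,\mathcal P_2,\mathcal P_3$. Each $W_i$ is obtained by successively revealing variables known to one party. In particular, Alice knows $a$ once $y_1$ has been revealed. Condition 4 holds because $(P,U)$ is independent of $x$ given $(W,T,y)$.

Using $x\perp y\mid W$ and the independence of the sources, we have
$$I(W_1;x_1)=I(W;x_1\mid x_2),\qquad I(W_2;x_2)\le I(W;x_2)+H(a),\qquad I(W_3;x_3)=I(W;x_3\mid x_1,x_2).$$
Their sum is at most $I(W;x)+H(a)$. Similarly, $I(W_i;y_i)=I(W;y_i\mid y_{<i})$, and these sum to $I(W;y)$.

The conditional law of $(P_i,U_i,Y_i)$ given $\Theta$ depends only on $(W_i,T_i,x_i,y_i)$. So each error $J_i$ may be evaluated conditionally on $\Theta$. Given $\Theta$, the $P_i$ are independent, and $Y_i$ is a function of $P_i$. Therefore
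$$\sum_iH(Y_i\mid U,P_{>i},\Theta)\le\sum_iH(Y_i\mid U,Y_{>i},\Theta)=H(Y\mid U,\Theta),$$
$$\sum_iI(U,P_{>i};P_i\mid Y_i,\Theta)\le\sum_iI(U;P_i\mid Y,P_{>i},\Theta)=I(U;P\mid Y,\Theta).$$
Thus $J_1+J_2+J_3\le J$, and Lemma 3 follows. ∎

## Appendix D: Proof of Lemma 4

Drop the subscript $3$, and fix a scheme $(W,T,U)$. In this appendix, $\approx$ and $\lesssim$ allow an error
$$C\bigl(\varepsilon+I(W;y)+J\bigr),$$
where $C$ is absolute and does not depend on $K$. We say that $A$ *determines* $A'$ if $H(A'\mid A)\approx0$.

We will prove
$$I(W;x)\gtrsim\tfrac83w. \tag{4}$$
The lemma follows by taking $K$ at least as large as the constant in (4).

**Step 1 (Runs and masks).** Call the planes of $x,y,s$ the *controls*. We use a bounded number of *runs*. These are jointly distributed copies of the controls, each having the original law. All runs share the same $(p,q)$, which is independent of the tuple $\Gamma$ of all their controls.

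The code defines every base unit in each run. By Lemma 1(c), every functional dependence or conditional independence among Boolean functions of uniform bits holds approximately within a run. A unit $[g]$ is the same random variable in two runs that share the sources on which $g$ depends.

A *mask* $\theta$ is a Boolean function of the controls, together with a run. We abbreviate the unit $[\theta\cdot f]$ of that run to $\theta f$. For a list $\nu$ of masks, possibly from different runs, $\nu f$ is the corresponding tuple. Set
$$\kappa(\theta\mid\nu)=H(\theta p\mid\nu p,\Gamma).$$
Adding runs to $\Gamma$ does not change this quantity. We need two rules.

*Change of payload.* Let $V$ be a function of $\Gamma$ that determines the masks in $\nu$. Then
$$H(\nu f\mid V)\approx H(\nu p\mid\Gamma)\qquad\text{for }f\in\{p,q,p+q\}. \tag{5}$$
Indeed, $(V,[f])$ determines $\nu f$, and $[f]$ is independent of $\Gamma$. So $V$ may be replaced by $\Gamma$. Next,
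$$H(\nu p\mid\Gamma)=H(\nu p\mid\Gamma,q)\approx H(\nu(p+q)\mid\Gamma,q)\approx H(\nu(p+q)\mid\Gamma),$$
where the last step uses $I([p+q];q)\approx0$. Exchanging $p$ and $q$ completes the proof of (5).

*Splitting.* Let $h$ be a function of controls shared by the runs of two masks $\theta$ and $\alpha$, and put $\bar h=h+1$. Then
$$\kappa(\theta\mid\alpha)\approx\kappa(\theta h\mid\alpha h)+\kappa(\theta\bar h\mid\alpha\bar h),\qquad
\kappa(\theta\mid\alpha,h)\approx\kappa(\theta\bar h\mid\alpha\bar h). \tag{6}$$
To see this, condition on $\Gamma$. Then $hp$ and $\bar hp$ are approximately independent. The first determines $(\theta hp,\alpha hp)$, and the second determines $(\theta\bar hp,\alpha\bar hp)$. Finally, $\theta p$ and $(\theta hp,\theta\bar hp)$ determine each other, and likewise for $\alpha$.

**Step 2 (Controls that act as zero have low entropy).**

*Claim.* Let $r_1,r_2$ be distinct controls of one run, each possibly complemented. Let $\theta$ be a mask of that run, and let $\nu$ be a list of masks. Let $V$ be a function of $\Gamma$ that determines $\theta$ and $\nu$, and put $\eta=2w-H(r_1,r_2\mid V)$. If $\kappa(\theta r_1\mid\nu)\approx\kappa(\theta r_2\mid\nu)\approx0$, then
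$$\kappa(\theta\mid\nu)\lesssim3\eta. \tag{7}$$

*Proof.* Put $r_3=r_1+r_2$ and $(f_1,f_2,f_3)=(p,q,p+q)$. The hypothesis also gives $\kappa(\theta r_3\mid\nu)\approx0$. Define
$$Z_0=(V,\nu p,\nu q),\qquad Z=(Z_0,[r_1+p],[r_2+q]).$$
The last two variables in $Z$ have joint entropy $\lesssim2w$. Together with $(p,q)$, they determine $(r_1,r_2)$. So their mutual information with $(p,q)$ given $V$ is $\lesssim\eta$. Since $(V,p,q)$ determines $Z_0$, we get
$$I(p,q;Z\mid Z_0)\lesssim\eta. \tag{8}$$

The tuple $Z$ determines each $[r_j+f_j]$. So, given $Z$, the variables $[r_j]$ and $[f_j]$ determine each other, as do $\theta r_1$ and $\theta p$. By (8),
$$H(\theta r_1\mid Z)\gtrsim H(\theta p\mid Z_0)-\eta\ge\kappa(\theta\mid\nu)-\eta. \tag{9}$$

Let $\mu=\kappa(1\mid\nu)$. Since $Z_0$ determines each $\nu f_j$, rule (5) gives $H([f_j]\mid Z)\lesssim\mu$. It also gives
$$H(p,q\mid Z_0)\ge H(p,q\mid Z_0,\Gamma)\approx2\mu.$$
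Thus $H(p,q\mid Z)\gtrsim2\mu-\eta$ by (8). Any two of the $[f_j]$ determine $(p,q)$, so
$$I([r_1];[r_j]\mid Z)\lesssim\eta\qquad(j=2,3). \tag{10}$$

For $i\ne j$, use the identity $\theta r_ir_j=\theta r_i(r_j+f_j)+\theta r_if_j$. Its first summand is determined by $([r_i],Z)$. Applying (5) with $(V,[r_i])$ gives
$$H(\theta r_ir_j\mid[r_i],Z)\lesssim H(\theta r_if_j\mid\nu f_j,V,[r_i])\approx\kappa(\theta r_i\mid\nu)\approx0. \tag{11}$$

Now use the Shannon inequality $H(A)\le H(A\mid A_1)+H(A\mid A_2)+I(A_1;A_2)$, conditionally on $Z$. With (10) and (11), it yields
$$H(\theta r_1r_j\mid Z)\lesssim\eta\qquad(j=2,3).$$
The Boolean identity $r_1=r_1r_2+r_1r_3$ then gives $H(\theta r_1\mid Z)\lesssim2\eta$. Together with (9), this proves (7). ∎

**Step 3 (A second table).** Given $W$, draw a copy $\tilde x$ of $x$, independently of everything else. Draw $s$ independently as well. By the definition of a scheme, replacing $x$ by $\tilde x$ preserves the law of $(W,T,x,y,P,U)$. In particular, $(x,y,s)$ and $(\tilde x,y,s)$ are runs.

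Let $\tilde Y$ be the output in the second run. Then
$$H(Y\mid\tilde Y,\Gamma)=H(Y\mid\tilde Y,\Theta,\tilde x)\le H(Y\mid U,\Theta,\tilde x)+I(U;P\mid\tilde Y,\Theta,\tilde x)=J.$$
Given $q$, the units $Y$ and $[\,x[y]p\,]$ determine each other, and likewise in the second run. Conditioning on $q$ therefore gives $\kappa(x[y]\mid\tilde x[y])\approx0$.

Fix $u\in\mathbb F_2^6$, and let $e_u$ be the indicator of $y=u$. By (6),
$$\kappa(x[u]e_u\mid\tilde x[u]e_u)\approx0. \tag{12}$$

**Step 4 (Removing the index).** The function $e_u$ is a product of six index bits, some of them complemented. We remove these factors from (12) one at a time.

Let $r$ be the next factor, and let $g$ be the product of the other remaining factors. Put $\theta=x[u]g$ and $\alpha=\tilde x[u]g$. We know that $\kappa(\theta r\mid\alpha r)\approx0$, and we will show that $\kappa(\theta\mid\alpha)\approx0$.

Let $\Gamma_0$ consist of $x$, $\tilde x$ and the five index planes not used in $r$. Since $I(y;x,\tilde x)\le I(y;W)$, we have $H(r\mid\Gamma_0)\approx w$.

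Draw a conditionally independent copy of the remaining index plane given $\Gamma_0$. This creates two further runs, in which $r$ becomes $\hat r$. They satisfy $\kappa(\theta\hat r\mid\alpha\hat r)\approx0$.

Put $h=\hat r+s$ and $V=(\Gamma_0,[h])$. Then
$$H(r,s\mid V)=H(r\mid\Gamma_0)+H(s,[h]\mid\Gamma_0)-H([h]\mid\Gamma_0)\gtrsim w+2w-w=2w.$$

For $b\in\{0,1\}$, apply the Claim with $r_1=r$, $r_2=s+b$ and $\nu=(\alpha,h+b)$. Its two hypotheses hold for the following reasons.

- Given $\Gamma$, the unit $\alpha p$ determines $\alpha rp$, which determines $\theta rp$.
- We have $\theta(s+b)p=\theta\hat rp+\theta(h+b)p$. Given $\Gamma$, the first summand is determined by $\alpha p$, and the second by $(h+b)p$.

Since $\eta\approx0$, the Claim gives $\kappa(\theta\mid\alpha,h+b)\approx0$ for both values of $b$. By (6), $\kappa(\theta\mid\alpha)\approx0$.

After six such steps,
$$\kappa(x[u]\mid\tilde x[u])\approx0\qquad\text{for every }u. \tag{13}$$

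**Step 5 (Counting information).** For $u\neq u'$, apply the Claim with
$$r_1=x[u],\quad r_2=x[u'],\quad\theta=1,\quad\nu=(\tilde x[u],\tilde x[u']),\quad V=\tilde x.$$
Its hypotheses follow from (13).

Both masks in $\nu$ belong to one run, so Lemma 1(c) gives $\kappa(1\mid\nu)\approx w/4$. Data processing gives $\eta\lesssim I(W;x[u],x[u'])$. Hence
$$I(W;x[u],x[u'])\gtrsim w/12.$$

Partition the $64$ planes of $x$ into $32$ pairs. The pairs are independent, so their mutual informations with $W$ sum to at most $I(W;x)$. Thus $I(W;x)\gtrsim32w/12=\frac83w$, which is (4). ∎
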